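\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MS}{\mathcal{S}}

\begin{document}
\title{A Short Optimality Proof for the Sequential Test with Usage-Constrained Sensor Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits a theorem of Li, Li, Wang and Liu on sequential binary testing with online sensor selection. The theorem says that, under constraints on the error probabilities and sensor usages, the expected sample size is minimized by a sequential probability ratio test that chooses each sensor from the current likelihood ratio. We give one short proof for the finite and infinite horizons. The thresholds are obtained by intersecting half-lines, and optimality follows from the easy half of the Bellman equation. The proof needs no sufficiency lemma, concavity argument, limit in the horizon or existence theorem. One clause of the original statement, that the finite-horizon boundaries are \emph{strictly} monotone, is false in general. We give a counterexample, and prove the clause under conditions that cover Gaussian and exponential sensors.
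\end{abstract}
\begin{IEEEkeywords}
Sequential probability ratio test, sensor selection, usage constraints, Bayes risk, stopping boundaries.
\end{IEEEkeywords}

\section{Introduction}

For a single source of i.i.d.\ samples, the sequential probability ratio test (SPRT) has the smallest expected sample size among tests with no larger error probabilities \cite{WW48}. In a sensor network the tester must also choose where each sample comes from, a problem studied asymptotically in \cite{Chernoff59}. Li, Li, Wang and Liu \cite{LLWL16} treated its exact form when the average usage of some sensors is limited. Their main result \cite[Theorems 1--3]{LLWL16} is that the optimal test is again an SPRT, with the next sensor chosen from the log-likelihood ratio (LLR). The thresholds and the selection rule vary with time if there is a deadline, and do not otherwise.

In the single-sensor case, the classical argument \cite{ABG49}, \cite[Sec.~3.12]{Lehmann59} combines the principle of optimality with the concavity of the minimal Bayes risk; see also \cite{Lorden80}. More recently, \cite{PVV25} gave an elementary lattice proof for symmetric Bernoulli hypotheses, and \cite{PSY26} treated the single-sensor Bayes problem by abstract dynamic programming and a bound on martingale exit times.

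With sensor selection, the proofs known to us first establish the dynamic program and then analyze its solution. In \cite{LLWL16} this takes five lemmas: two reduce the history to the posterior, one gives concavity, one locates the boundaries, and one lets the horizon tend to infinity. Earlier, Novikov \cite{Novikov08} used backward induction and a limit of truncated problems to minimize the expected sample size under the null hypothesis. The work \cite{LCCLY17} treats equal sampling costs, and takes the existence of an optimal procedure from \cite{BS78}.

In this work we define the value function directly as an infimum over procedures, and use only the lower bound on it that comes from looking at the first action. The opposite bound, which ordinarily requires pasting nearly optimal continuations together measurably or passing through finite horizons, is not needed. The contributions are as follows.
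\begin{itemize}
\item We prove the theorem for both horizons at once, for arbitrary densities, from two short lemmas. The only outside tools are Tonelli's theorem and monotone convergence. The existence of an optimal test and the Bellman equation are consequences of the proof.
\item The proof gives monotone boundaries, whereas \cite[Theorem 1]{LLWL16} asserts strict monotonicity. We show that this assertion is false as stated, and prove it under conditions that are sharp for a single sensor.
\end{itemize}
The ingredients are known. Viewing the minimal risk as an infimum of linear functions goes back to \cite{ABG49}, and unnormalized likelihoods are used in \cite{Lorden80,Novikov08}. The induction in Lemma~\ref{lem:attain} is the standard one for nonnegative costs \cite{Strauch66}, \cite[Ch.~4]{Bertsekas12}. The final multiplier step is that of \cite{Novikov08,LLWL16}. The simplification comes from combining them so that the other steps drop out.

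Section II states the problem, and Section III contains the whole optimality proof. Section IV deals with strict monotonicity, and Section V concludes.

\section{Problem Formulation}

The hypotheses $\MH_0,\MH_1$ have priors $\pi_0,\pi_1>0$. Under $\MH_i$, a sample requested from sensor $\ell\in\{1,\ldots,K\}$ has density $f_i^\ell$ with respect to a $\sigma$-finite measure $\nu$, whatever has been observed before. We write $\Prob_i,\E_i$ for probability and expectation under $\MH_i$, and $\E=\pi_0\E_0+\pi_1\E_1$.

A \emph{procedure} $S$ takes, at each time $t=0,1,\ldots$, one of the following actions as a measurable function of $X_1,\ldots,X_t$:
\begin{enumerate}
\item select a sensor $\delta_{t+1}$ and observe its sample $X_{t+1}$;
\item stop, so that $\T=t$, and announce a decision $D_\T\in\{0,1\}$.
\end{enumerate}
For $n\in\{0,1,\ldots,\infty\}$, let $\MS_n$ be the class of procedures with $\T\le n$. Thus $\MS_\infty$ contains all procedures, and we put $\infty-t=\infty$. The LLR
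\[
L_t\triangleq\sum_{s=1}^t l_{\delta_s}(X_s),\qquad l_\ell\triangleq\log\frac{f_1^\ell}{f_0^\ell},
\]
is almost surely well defined in $[-\infty,\infty]$ under either hypothesis.

Given a horizon $N\le\infty$ and a set $\Omega$ of restricted sensors, the problem is
\begin{align}\label{P1}
\begin{array}{ll}
\min_{S\in\MS_N} & \E\T\\
\text{subject to} & \Prob_0(D_\T=1)\le\alpha,\quad \Prob_1(D_\T=0)\le\beta,\\
& \E\big(\sum_{t=1}^\T \mathbf{1}_{\{\delta_t=\ell\}}\big)\le T^\ell,\quad \ell\in\Omega.
\end{array}\tag{P1}
\end{align}

\section{Optimal Sequential Test for Both Horizons}

Fix multipliers $\mu_0,\mu_1>0$ and $\lambda_\ell\ge0$, with $\lambda_\ell=0$ for $\ell\notin\Omega$.\footnote{If some $\mu_i=0$, an immediate decision has zero risk and there is nothing to prove.} Charge $\MC_\ell\triangleq1+\lambda_\ell$ for a sample from sensor $\ell$, and $\mu_i$ for a wrong decision under $\MH_i$. The expected cost of $S$ under $\MH_i$ is
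\[
r_i(S)\triangleq\E_i\Big(\sum_{t=1}^\T\MC_{\delta_t}\Big)+\mu_i\Prob_i(D_\T=1-i)\in[0,\infty].
\]
For weights $w=(w_0,w_1)\in[0,\infty)^2$, which need not sum to one, define
\[
\MR_w(S)\triangleq w_0r_0(S)+w_1r_1(S),\qquad V_n(w)\triangleq\inf_{S\in\MS_n}\MR_w(S),
\]
with $0\cdot\infty=0$. The Bayes problem is to minimize $\MR_\pi$ over $\MS_N$, where $\pi=(\pi_0,\pi_1)$.

Deciding $\MH_1$ at once costs $\mu_0w_0$, and deciding $\MH_0$ at once costs $\mu_1w_1$. Hence
\[
0\le V_n(w)\le V_0(w)=\phi(w)\triangleq\min\{\mu_0w_0,\mu_1w_1\}.
\]
Clearly $V_n(cw)=cV_n(w)$ for $c>0$. Also $V_n$ is Borel: it vanishes on the axes, and in the open quadrant $\{V_n<c\}$ is the union of the open sets $\{w:\MR_w(S)<c\}$. We write
\[
w(L)\triangleq(\pi_0,\pi_1e^L),\qquad \gamma\triangleq\log\frac{\mu_0\pi_0}{\mu_1\pi_1}.
\]

\subsection{Stopping Thresholds}

Raising $L$ leaves the cost of deciding $\MH_1$ unchanged and makes no competing procedure cheaper. This alone produces the thresholds.

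\begin{lemma}\label{lem:thresholds}
For each $n\le\infty$ there are finite $a_n\le\gamma\le b_n$ such that
\[
V_n(w(L))=\mu_0\pi_0\iff L\ge b_n,\qquad
V_n(w(L))=\mu_1\pi_1e^L\iff L\le a_n.
\]
Moreover, $b_n$ is nondecreasing in $n$, $a_n$ is nonincreasing, and $a_0=b_0=\gamma$.
\end{lemma}
\begin{proof}
The first equality holds if and only if
\[
\mu_0\pi_0\le\pi_0r_0(S)+\pi_1e^Lr_1(S)\qquad\text{for all }S\in\MS_n.
\]
For each $S$, the solutions $L$ form a closed set that is preserved by increasing $L$. For the two immediate decisions these sets are $\mathbb{R}$ and $[\gamma,\infty)$. Every other $S$ has $r_1(S)\ge1$, so its set contains $\log(\mu_0\pi_0/\pi_1)$. The intersection is therefore $[b_n,\infty)$ with $\gamma\le b_n<\infty$ and $b_0=\gamma$, and it shrinks as $\MS_n$ grows. For $a_n$, divide the weights by $e^L$ and exchange the hypotheses.
\end{proof}

\subsection{Solution to the Bayes Problem}

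Suppose that $S\in\MS_n$ starts with sensor $\ell$, and let $S^x\in\MS_{n-1}$ be what remains of $S$ after observing $x$. By Tonelli's theorem, $r_i(S)=\MC_\ell+\int f_i^\ell(x)r_i(S^x)\,\nu(dx)$. With the notation $wf^\ell(x)\triangleq(w_0f_0^\ell(x),w_1f_1^\ell(x))$, this gives
\begin{align}
\MR_w(S)&=\MC_\ell(w_0+w_1)+\int\MR_{wf^\ell(x)}(S^x)\,\nu(dx)\label{step}\\
&\ge\MC_\ell(w_0+w_1)+\int V_{n-1}(wf^\ell(x))\,\nu(dx)\triangleq Q_n^\ell(w).\label{Q}
\end{align}
Like $V_{n-1}$, the function $Q_n^\ell$ is Borel and homogeneous. Every procedure either decides at once or starts with some sensor, so
\begin{align}\label{half}
V_n(w)\ge\min\Big\{\phi(w),\ \min_\ell Q_n^\ell(w)\Big\},\qquad 1\le n\le\infty.
\end{align}

Let $S_{n,w}$ be the procedure that starts from the pair $(n,w)$ and repeats the following rule.
\begin{itemize}
\item If $V_n(w)=\phi(w)$, stop and take the cheaper decision ($\MH_1$ in a tie).
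\item Otherwise, observe a sample $x$ from the first sensor $\ell$ that minimizes $Q_n^\ell(w)$, and replace $(n,w)$ by $(n-1,wf^\ell(x))$.
\end{itemize}
Its actions are jointly measurable in $w$ and the samples, and it belongs to $\MS_n$ because $V_0=\phi$.

\begin{lemma}\label{lem:attain}
$\MR_w(S_{n,w})=V_n(w)$ for all $w$ and all $n\le\infty$.
\end{lemma}
\begin{proof}
Let $\MR_w^k$ count only the charges for the first $k$ actions. We show by induction on $k$ that $\MR_w^k(S_{n,w})\le V_n(w)$ for all $n$ and $w$. For $k=0$ the left side is zero. Assume the claim for $k$. If $S_{n,w}$ stops at once, its cost is $\phi(w)=V_n(w)$. Otherwise $V_n(w)<\phi(w)$, so by \eqref{half} the chosen sensor satisfies $Q_n^\ell(w)\le V_n(w)$. Splitting off the first action as in \eqref{step},
\[
\MR_w^{k+1}(S_{n,w})=\MC_\ell(w_0+w_1)+\int\MR^k_{wf^\ell(x)}\big(S_{n-1,wf^\ell(x)}\big)\,\nu(dx)\le Q_n^\ell(w)\le V_n(w).
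\]
This completes the induction. Monotone convergence gives $\MR_w(S_{n,w})\le V_n(w)$, and equality holds because $V_n(w)$ is the infimum.
\end{proof}

Expressing $S_{N,\pi}$ in terms of the LLR gives the counterpart of \cite[Theorems 1 and 2]{LLWL16}.

\begin{theorem}\label{thm:bayes}
For every $N\le\infty$, the Bayes risk $\MR_\pi$ is minimized over $\MS_N$ by a procedure $S^\star$ with $\E\T^\star<\infty$ of the following form.
\begin{enumerate}
\item The sensors are $\delta^\star_{t+1}=\psi_{t+1}(L_t)$, for Borel functions $\psi_{t+1}$.
\item The stopping time is $\T^\star=\min\{t\ge0:L_t\notin(-A_t,B_t)\}$, for finite thresholds $-A_t\le B_t$.
\item On stopping at time $t$, the decision is $\MH_1$ if $L_t\ge B_t$. Otherwise $L_t\le-A_t$ and the decision is $\MH_0$.
\end{enumerate}
If $N=\infty$, then $\psi_{t+1}$, $A_t$ and $B_t$ do not depend on $t$. If $N<\infty$, then
\begin{align}\label{monotone}
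B_0\ge B_1\ge\cdots\ge B_N=\gamma,\qquad A_0\ge A_1\ge\cdots\ge A_N=-\gamma.
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:attain}, $S^\star=S_{N,\pi}$ is optimal, and $\E\T^\star\le\MR_\pi(S^\star)\le\phi(\pi)$. At time $t$ its remaining horizon is $N-t$ and its weights are $w_i=\pi_i\prod_{s\le t}f_i^{\delta_s}(X_s)$. If $L_t=\pm\infty$, one weight is zero, and $S^\star$ stops and decides for the other hypothesis. If $L_t$ is finite, the weights are a positive multiple of $w(L_t)$. Homogeneity and Lemma~\ref{lem:thresholds} now give all the claims, with
\[
A_t=-a_{N-t},\qquad B_t=b_{N-t},\qquad \psi_{t+1}(L)=\text{the first minimizer of }\ell\mapsto Q^\ell_{N-t}(w(L)).\qedhere
\]
\end{proof}

\subsection{Solution to the Usage-Constrained Problem}

The following is \cite[Theorem 3]{LLWL16}. As in that paper, the choice of multipliers is a hypothesis.

\begin{theorem}\label{thm:main}
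Let $N\le\infty$. Suppose that the multipliers are such that $S^\star$ satisfies the constraints of \eqref{P1}, with equality in both error constraints and in each usage constraint for which $\lambda_\ell>0$. Then $S^\star$ solves \eqref{P1}.
\end{theorem}
\begin{proof}
Put $c=\mu_0\pi_0\alpha+\mu_1\pi_1\beta+\sum_{\ell\in\Omega}\lambda_\ell T^\ell$. For every feasible $S\in\MS_N$,
\[
\E\T^\star+c=\MR_\pi(S^\star)\le\MR_\pi(S)\le\E\T+c.\qedhere
\]
\end{proof}

The optimality proof is now complete. Two by-products show how the test is computed and to what extent it is unique.

\begin{remark}[Bellman equation]\label{rem:bellman}\normalfont
By \eqref{step} and Lemma~\ref{lem:attain}, sampling sensor $\ell$ and then following $S_{n-1,wf^\ell(x)}$ costs exactly $Q_n^\ell(w)$. Hence $V_n\le Q_n^\ell$, and \eqref{half} becomes
\begin{align}\label{bellman}
V_n=\min\Big\{\phi,\ \min_\ell Q_n^\ell\Big\},\qquad 1\le n\le\infty.
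\end{align}
At $w=(1-p,p)$ this is the recursion used in \cite{LLWL16} to evaluate the test. Forcing $S_{\infty,w}$ to decide $\MH_1$ at time $n$, if it would otherwise continue, adds at most $\mu_0w_0\Prob_0(\T>n)\le\mu_0\phi(w)/n$ to its cost. Thus $V_n\downarrow V_\infty$. Finally, $V_\infty$ is the only nonnegative Borel solution of the equation for $n=\infty$. Indeed, any solution $U$ satisfies $U\le V_n$ for all finite $n$ by induction, and the proof of Lemma~\ref{lem:attain}, run with $U$, yields a procedure of cost at most $U(w)$.
\end{remark}

\begin{remark}[Uniqueness up to ties]\label{rem:unique}\normalfont
If $S$ is optimal for $(n,w)$ and starts with sensor $\ell$, then $V_n(w)=\MR_w(S)\ge Q_n^\ell(w)\ge V_n(w)$. So \eqref{Q} is an equality, and $S^x$ is optimal for $(n-1,wf^\ell(x))$ for almost every $x$. By iteration, every optimal procedure almost surely takes only actions that attain the minimum in \eqref{bellman}. Moreover, $Q_n^\ell$ is strictly increasing in each weight, so for $L>b_n$ we have $Q_n^\ell(w(L))>Q_n^\ell(w(b_n))\ge\mu_0\pi_0$. The case $L<a_n$ is symmetric. Hence every optimal procedure almost surely continues inside $(-A_t,B_t)$ and stops outside $[-A_t,B_t]$.
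\end{remark}

\section{Strict Monotonicity of the Stopping Boundaries}

In \cite[Theorem 1]{LLWL16} the inequalities \eqref{monotone} are stated as strict, while the related \cite[Theorem 1]{LCCLY17} has weak ones. Strictness plainly fails if sampling is too expensive ever to be used. It can also fail when the test does sample.

\begin{proposition}\label{prop:counter}
Let $K=1$, $\Omega=\emptyset$, $\pi_0=\pi_1=1/2$, $\mu_0=\mu_1=10$, and take the Lebesgue densities
\[
f_0(x)=\tfrac12e^{-|x|},\qquad
f_1(x)=\begin{cases}f_0(x)/100,&x\le0,\\ e^{99x/199}f_0(x),&x>0.\end{cases}
\]
For $3\le N<\infty$, every Bayes optimal procedure of the form 1)--3) in Theorem~\ref{thm:bayes} has $B_1=B_2=\log(80/21)$.
\end{proposition}
\begin{proof}
The computation is in the Appendix.
\end{proof}

In this example, a sample taken at the upper boundary never moves the LLR into the continuation interval, so more remaining time is worth nothing there. Strictness is restored if the LLR can make small moves in both directions. Consider the conditions
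\begin{itemize}
\item[(a)] $\MC_\ell(\mu_0^{-1}+\mu_1^{-1})<1-\int\min\{f_0^\ell,f_1^\ell\}\,d\nu$ for some sensor $\ell$;
\item[(b)] for each sensor $\ell$ and each $\epsilon>0$, both $\{0<l_\ell<\epsilon\}$ and $\{-\epsilon<l_\ell<0\}$ have positive probability under $f_0^\ell$.
\end{itemize}
Condition (a) says that some sample is worth its cost when the two decisions are tied. By the intermediate value theorem, (b) holds whenever $f_0^\ell$ and $f_1^\ell$ are distinct, continuous and positive Lebesgue densities on a common interval. This includes Gaussian sensors and the exponential sensors of \cite{LLWL16}.

\begin{proposition}\label{prop:strict}
Consider the thresholds $A_t=-a_{N-t}$ and $B_t=b_{N-t}$, with $1\le N<\infty$.
\begin{enumerate}
\item If (a) and (b) hold, all inequalities in \eqref{monotone} are strict.
\item If (a) fails, then $A_{N-1}=A_N$ and $B_{N-1}=B_N$.
\item If $K=1$, the two distributions differ, $N\ge2$ and (b) fails, then strictness fails for some multipliers satisfying (a).
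\end{enumerate}
\end{proposition}
\begin{proof}
The argument is in the Appendix.
\end{proof}

\section{Conclusions}

The optimality of the SPRT with LLR-based sensor selection follows from two facts. The risk of a fixed procedure is linear in the weights with nonnegative coefficients, which gives the thresholds. What remains of a procedure after one sample is again a procedure, which gives \eqref{half} and hence an optimal test. Neither fact depends on the horizon being finite. Strict monotonicity of the boundaries is a separate property, and it requires an assumption on the sensors.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $\gamma=0$. By homogeneity we use the weights $(1,z)$ with $z=e^L$, and we omit the sensor index. For $1\le z\le100$ we have $\phi(1,z)=10$ and
\[
Q_1(1,z)=1+z+10\Big(\frac12+\frac{z}{200}\Big)=6+\frac{21}{20}z.
\]
By \eqref{bellman}, $b_1=\log z^\star$ with $z^\star=80/21$. Sampling costs at least $1+z$ and deciding $\MH_0$ costs $10z$, so stopping is optimal at every horizon when $z\le1/9$. One sample moves $z^\star$ either to a larger value or to $z^\star/100<1/9$. If $b_n=b_1$, then $V_n=\phi$ at all these points. It follows that $Q_{n+1}(1,z^\star)=Q_1(1,z^\star)=10$, and so $b_{n+1}=b_1$. Hence $b_n=b_1$ for all finite $n\ge1$.

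By Remark~\ref{rem:unique}, at each $t<N$ an optimal procedure almost surely continues if $0\le L_t<b_1$ and stops if $L_t>b_1$. The LLR increment has a positive density on $(0,\infty)$. So for $t=1,2$, the event $\{\T\ge t,\ L_t\in J\}$ has positive probability for every nonempty open interval $J\subset(0,\infty)$. This forces the upper threshold to equal $b_1$ at both times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Write $V_n(L)$, $Q_n^\ell(L)$ and $\phi(L)$ for the values at $w(L)$, and let $I_n=(a_n,b_n)=\{L:V_n(L)<\phi(L)\}$. Since $w(\gamma)$ is proportional to $(\mu_0^{-1},\mu_1^{-1})$, condition (a) says exactly that $\min_\ell Q_1^\ell(\gamma)<\phi(\gamma)$. Thus $a_1<\gamma<b_1$ if (a) holds, and $a_1=\gamma=b_1$ if it fails. This proves 2).

For 1), we show by induction on $n\ge1$ that $V_n<V_{n-1}$ on $I_n$, obtaining $[a_n,b_n]\subset I_{n+1}$ along the way. The case $n=1$ holds because $V_0=\phi$. Assume the claim for $n$ and fix $L\in[a_n,b_n]$. On the nonempty interval $I_n$ we have $V_n=\min_\ell Q_n^\ell$. As functions of $w$, both sides are finite and concave, being built from linear functions by infima and integrals, so they are continuous in the open quadrant. Hence $V_n(L)=Q_n^\ell(L)$ for some $\ell$, even if $L$ is an endpoint.

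By (b), $L+l_\ell(x)\in I_n$ on a set of positive probability under $f_0^\ell$. On this set $w(L)f^\ell(x)=f_0^\ell(x)\,w(L+l_\ell(x))$, so the integrand defining $Q^\ell_{n+1}(L)$ is strictly smaller than that defining $Q_n^\ell(L)$. Elsewhere it is no larger, since $V_n\le V_{n-1}$. Therefore
\[
V_{n+1}(L)\le Q_{n+1}^\ell(L)<Q_n^\ell(L)=V_n(L)\le\phi(L).
\]
Thus $[a_n,b_n]\subset I_{n+1}$, that is, $a_{n+1}<a_n$ and $b_n<b_{n+1}$. On the rest of $I_{n+1}$ we have $V_{n+1}<\phi=V_n$, which completes the induction.

For 3), let $\tau=1-\int\min\{f_0,f_1\}\,d\nu>0$, let $\MC$ be the sampling cost, and take $\mu_0=\mu_1=\mu>2\MC/\tau$, so that (a) holds. The bound
\[
Q_1(w)\ge\MC(w_0+w_1)+\mu(1-\tau)\min\{w_0,w_1\}
\]
shows that $|L-\gamma|<\log(\mu\tau/\MC-1)$ on $I_1$. Suppose that $\{-\epsilon<l<0\}$ has probability zero, and choose $\mu$ so close to $2\MC/\tau$ that $b_1-a_1<\epsilon$. A sample taken at $b_1$ then almost surely misses $I_1$, the only place where $V_1\ne V_0$. So $Q_2(b_1)=Q_1(b_1)\ge\phi(b_1)$, and $b_2=b_1$. If instead $\{0<l<\epsilon\}$ has probability zero, the same argument gives $a_2=a_1$.
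\end{proof}

\end{document}
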